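\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\title{\LARGE \bf Nearly Tight Limits on Efficient Multi-Agency Recovery\\ When Repair Is Much Faster Than Deterioration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a disaster, an authority with a limited budget divides $N$ damaged components among repair agencies, and unattended components deteriorate toward irreversible failure. Gehlot, Sundaram and Ukkusuri showed how to maximize the number of repaired components under an assumption that requires every repair rate to exceed $N-1$ times the corresponding deterioration rate. We study what must be lost when $N-1$ is replaced by $r-1$. For every fixed positive integer $r$, we prove that it is NP-hard to approximate the optimum within a factor $1-c_0/r$, where $c_0>0$ is an absolute constant, even with identical agencies and no budget. We then give a polynomial-time policy for arbitrary costs and budgets that attains a factor $1-O(\log^2 r/r)$ as $r$ grows and is optimal when $r\ge N$. Thus, unless $\mathrm{P}=\mathrm{NP}$, the unavoidable relative loss for large $r$ is $1/r$ up to logarithmic factors. Finally, the threshold $N-1$ is sharp: with $N-1-2^{-N}$ in its place, computing the optimum is coNP-hard.
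\end{abstract}

\section{Introduction}
Roads, pipelines and power equipment continue to degrade after the disaster that damaged them, and a component that waits too long can no longer be saved. An authority that hires several agencies must therefore decide early which components each of them will handle.

The paper \cite{multi} formulated this allocation problem, building on the single-agency model of \cite{single}, and treated two cases. The first requires, among other conditions, that repair be more than $N-1$ times as fast as deterioration, where $N$ is the number of components. There a greedy allocation is optimal. In the second, repair is no faster than deterioration, and a $1/2$-optimal policy is given under homogeneity and divisibility conditions. The range in between was left open. Since the first requirement grows with the size of the disaster, it is natural to ask what a large but fixed ratio of rates can guarantee. The only hardness result that we know for this model concerns an extension with precedence constraints \cite{prec}.

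The problem has analogies in real-time scheduling, because keeping a component alive resembles serving a periodic task. Feasibility of such tasks is described by demand functions \cite{brh} and is coNP-hard to test \cite{brh,er,ey}. Assignment to unrelated machines \cite{mrsw} and selection of a most valuable set of tasks \cite{bcmm} have been approximated with the help of faster machines. Our agencies cannot be made faster, and they must also choose when to finish each component. There is a second analogy with generalized assignment, where a fractional solution can be rounded at the price of one item per machine \cite{st}. However, a machine there has one capacity constraint, whereas an agency has one for every time-step.

\subsection{Our contributions}
Suppose every repair rate exceeds $r-1$ times the corresponding deterioration rate. First, for every fixed positive integer $r$, we show that it is NP-hard to approximate the optimal reward within a factor $1-c_0/r$ (Theorem~\ref{thm:hard}). This holds with identical agencies. It also holds, with heterogeneous agencies, when all components share one initial health and one deterioration rate.

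Secondly, we show that this bound is tight for large $r$ up to a factor $O(\log^2r)$ in the loss, by giving an efficient $(1-O(\log^2 r/r))$-optimal policy (Theorem~\ref{thm:alg}). The policy needs no homogeneity, and its guarantee does not depend on the number of components or agencies. For $r=N$ it is optimal.

Thirdly, we show that lowering the threshold $N-1$ of \cite{multi} by $2^{-N}$ makes the problem coNP-hard, already for one agency (Theorem~\ref{thm:sharp}).

We state the problem in the next section and then describe what one agency can repair. The three results follow in the above order.

\section{Problem Statement}
We use the model of \cite{multi}. The components (\textit{nodes}) form the set $\mathcal{V}=\{1,\ldots,N\}$ with $N\ge2$, and the agencies (\textit{entities}) form the set $\mathcal{W}=\{1,\ldots,M\}$ with $M\le N$. Entity $h$ charges $c_h\ge 0$ per node, and the budget is $\beta\in\mathbb{R}_{\ge0}\cup\{\infty\}$. An \textit{allocation} consists of disjoint sets $\mathcal{U}_h\subseteq\mathcal{V}$ with $\sum_h c_h|\mathcal{U}_h|\le\beta$. At each time-step $t\in\mathbb{N}=\{0,1,\ldots\}$, every entity $h$ with $\mathcal{U}_h\neq\emptyset$ targets one of its nodes.

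Node $j$ starts with health $v_0^j\in(0,1)$. While $v_t^j\in(0,1)$,
\begin{equation*}
v_{t+1}^j=\begin{cases}\min(1,v_t^j+\Delta_{inc}^{j,h})&\text{if $h$ targets $j$ at $t$},\\ \max(0,v_t^j-\Delta_{dec}^j)&\text{if $j$ is not targeted}.\end{cases}
\end{equation*}
The values $1$ (\textbf{permanent repair}) and $0$ (\textbf{permanent failure}) are absorbing. Below, ``repaired'' always means permanently repaired. The rates are positive, and all finite data are rational numbers written in binary.

\begin{problem}\label{problem}
Find a \textit{policy}, i.e., an allocation and a repair sequence for each entity, that maximizes the number of repaired nodes. We call this number the \textit{reward} and denote its maximum by $J^*$.
\end{problem}

\begin{definition}
A policy is \textbf{$\alpha$-optimal} if its reward is at least $\alpha J^*$. It is \textbf{efficient} if its allocation is computed in polynomial time and it repairs every allocated node.
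\end{definition}

\begin{remark}
The policies of \cite{multi} also repair every allocated node, so that the reward can be read from the allocation. Our lower bounds concern the number $J^*$ and do not depend on how sequences are represented. In the policy that we construct, each action is also computed in polynomial time.
\end{remark}

It is convenient to measure the health of a node in units of its deterioration rate. Let
\begin{equation*}
a_j=\frac{v_0^j}{\Delta_{dec}^j},\qquad b_j=\frac{1-v_0^j}{\Delta_{dec}^j},\qquad p_{jh}=1+\frac{\Delta_{inc}^{j,h}}{\Delta_{dec}^j}.
\end{equation*}
Conversely, any $a_j,b_j>0$ and $p_{jh}>1$ determine an instance, in which $\Delta_{dec}^j=1/(a_j+b_j)$. The following assumption has a positive integer $r$ as its parameter.

\begin{assumption}\label{assum}
For all $j\in\mathcal{V}$ and $h\in\mathcal{W}$, we have $\Delta_{inc}^{j,h}>(r-1)\Delta_{dec}^j$, or equivalently $p_{jh}>r$.
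\end{assumption}

For $r=1$ this is no restriction. The optimality theorem of \cite{multi} assumes it with $r=N$, together with $\Delta_{inc}^{j,h}>\sum_{k\ne j}\Delta_{dec}^k$.

\section{Sets of Nodes That a Single Agency Can Repair}
A node needs regular visits to survive, and it needs additional visits by some deadline to be finished. We record both needs in one function.

\begin{definition}
For a triple $e=(j,h,k)$ with $k$ a positive integer, let $C_e=\lfloor p_{jh}k-b_j\rfloor$ and
\begin{align*}
g_{jh}(t)&=\max\{0,\lfloor (t-a_j)/p_{jh}\rfloor+1\},\\
f_e(t)&=\begin{cases}g_{jh}(t)&\text{if }t<C_e,\\ k&\text{if }t\ge C_e.\end{cases}
\end{align*}
We call $e$ a \textbf{plan} for $j$ if $C_e\ge k$, and we call $f_e$ its \textbf{demand}. We also write $a_e,k_e,g_e$ for $a_j,k,g_{jh}$.
\end{definition}

If $t<C_e$, then $(t-a_j)/p_{jh}<k$ and so $g_e(t)\le k$. Thus $f_e$ is nondecreasing. For a plan we also have $f_e(0)=0$ and $k>b_j/p_{jh}$, so
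\begin{equation}\label{eq:lower}
f_e(t)\ge\min\{g_{jh}(t),\,b_j/p_{jh}\}.
\end{equation}

The next result is an analogue of the demand criterion of \cite{brh}.

\begin{lemma}\label{lem:demand}
Entity $h$ can repair all nodes of $\mathcal{S}\subseteq\mathcal{V}$ if and only if there are plans $e_j=(j,h,k_j)$, $j\in\mathcal{S}$, such that
\begin{equation}\label{eq:demand}
\sum_{j\in\mathcal{S}}f_{e_j}(t)\le t,\quad\forall t\in\mathbb{N}.
\end{equation}
\end{lemma}
\begin{proof}
Let $n_j(t)$ count the time-steps before $t$ at which $j$ is targeted, and let $z_j(t)=a_j-t+p_{jh}n_j(t)$. We have $v_t^j=\Delta_{dec}^jz_j(t)$ until $z_j$ leaves $(0,a_j+b_j)$. Hence $j$ is repaired if and only if $z_j$ first leaves this interval at its upper end. Also, $z_j(t)>0$ if and only if $n_j(t)\ge g_{jh}(t)$.

Suppose each $j\in\mathcal{S}$ is repaired, at time-step $\tau_j$, and let $k_j=n_j(\tau_j)$. From $z_j(\tau_j)\ge a_j+b_j$ we get $k_j\le\tau_j\le C_{e_j}$. For $t<\tau_j$ we have $n_j(t)\ge g_{jh}(t)=f_{e_j}(t)$, and afterwards $n_j(t)\ge k_j\ge f_{e_j}(t)$. Since $\sum_jn_j(t)\le t$, we obtain \eqref{eq:demand}.

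Conversely, give the $i$th visit to $j$, for $i\le k_j$, the deadline
\[
\min\{t\in\mathbb{N}:f_{e_j}(t)\ge i\}=\min\{C_{e_j},\lceil a_j+(i-1)p_{jh}\rceil\},
\]
and make the visits in order of their deadlines. By \eqref{eq:demand}, the $s$th smallest deadline is at least $s$, so $n_j(t)\ge f_{e_j}(t)$ for all $t$. Thus $z_j$ is positive before $C_{e_j}$ and is at least $a_j+b_j$ at $C_{e_j}$.
\end{proof}

\begin{example}
Consider two nodes with $v_0^1=0.15$ and $v_0^2=0.25$, deterioration rate $0.1$ and repair rate $0.4$. The plans with $k_1=k_2=3$ give deadlines $2,6,6$ to node $1$ and $3,7,7$ to node $2$. The resulting sequence $1,2,1,1,2,2$ repairs the nodes at time-steps $4$ and $6$.
\end{example}

For small sets only the first visits matter. The following is a variant of a result in \cite{single}.

\begin{lemma}\label{lem:small}
Suppose Assumption~\ref{assum} holds, $|\mathcal{S}|\le r$, and $|\{j\in\mathcal{S}:a_j\le t\}|\le t$ for $t=1,\ldots,r$. Then any entity repairs all of $\mathcal{S}$ by targeting its nodes cyclically in nondecreasing order of $a_j$.
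\end{lemma}
\begin{proof}
The $i$th node has $a_j>i-1$, so it is alive at its first visit. From one visit to the next, $z_j$ grows by $p_{jh}-|\mathcal{S}|>0$, and in between it is at least its value at the next visit.
\end{proof}

\section{Lower Bounds for $\Delta_{inc}^{j,h}>(r-1)\Delta_{dec}^j$}
\subsection{Instances with separated time scales}
We first embed a packing problem in Problem~\ref{problem}. Let $W$ be a positive integer. Suppose each node $j$ has integer \textit{weights} $1\le w_{jh}\le W/r$ and an interval $[\ell_j,\ell'_j]$ of positive integers, which we call the \textit{epochs} in which $j$ is \textit{active}. Let $G=2W+1$ and $H=N(G+1)G^2$, and set
\begin{equation}\label{eq:embed}
a_j=H^{2\ell_j-1},\quad b_j=H^{2\ell'_j},\quad p_{jh}=\frac{G}{2w_{jh}}.
\end{equation}
This instance satisfies Assumption~\ref{assum}.

\begin{lemma}\label{lem:epochs}
Under \eqref{eq:embed}, entity $h$ can repair all of $\mathcal{S}$ if and only if, in every epoch, the weights $w_{jh}$ of the active nodes of $\mathcal{S}$ sum to at most $W$.
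\end{lemma}
\begin{proof}
Suppose the weight in epoch $s$ exceeds $W$. Then the active nodes have $\sum 1/p_{jh}\ge1+1/G$. At $t=H^{2s}$ they satisfy $a_j\le t/H$ and $b_j\ge t$. By \eqref{eq:lower}, any plans for them have total demand at least $(1-1/H)(1+1/G)t>t$.

Suppose instead that no epoch is overloaded, so that the active nodes always have $\sum1/p_{jh}\le1-1/G$. Let $k_j=\lceil(G+1)b_j/p_{jh}\rceil$. Then $C_{e_j}\ge Gb_j$, so the demand of $j$ is zero before $a_j$ and always satisfies
\[
f_{e_j}(t)\le\min\{(1+1/G)t/p_{jh}+1,\ (G+1)b_j\}.
\]
The total demand is zero for $t<H$. For $H^{2s-1}\le t<H^{2s+1}$, nodes with $\ell_j>s$ contribute nothing. We apply the first bound to nodes that are active in epoch $s$ and the second to nodes with $\ell'_j<s$. The total is at most
\[
(1-1/G^2)t+N(G+1)H^{2s-2}\le t.
\]
Taking $t=C_{e_j}$ shows that $k_j\le C_{e_j}$, so these triples are plans and Lemma~\ref{lem:demand} applies.
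\end{proof}

\subsection{Allocating nodes to multiple entities}
In three-dimensional matching, we are given three disjoint sets of $n$ \textit{elements} each, and $m$ \textit{triples} that have one element in each set. A \textit{matching} is a family of disjoint triples. We will use the following result, which is proved in \cite{petrank} for instances where each element lies in a bounded number of triples.

\begin{lemma}\label{lem:petrank}
There are constants $\epsilon>0$ and $\kappa\ge1$ such that, for instances with $n\le m\le\kappa n$, it is NP-hard to distinguish those that have a matching of size $n$ (a perfect matching) from those in which every matching has size at most $(1-\epsilon)n$.
\end{lemma}

Our first reduction pads the two-valued construction of \cite{lst} with private nodes.

\begin{lemma}\label{lem:redA}
For fixed $r$, a matching instance as in Lemma~\ref{lem:petrank} can be turned in polynomial time into an instance \eqref{eq:embed} with $N\le5\kappa rn$, one epoch, and weights in $\{2,3\}$, such that the following holds. A perfect matching yields $J^*=N$, and a policy with reward $N-z$ yields a matching that misses at most $25z$ elements.
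\end{lemma}
\begin{proof}
Create one entity for each triple, and let $W=4r+6$. Create one node for each element, $2(m-n)$ dummy nodes, and $2r$ private nodes for each entity, all with interval $[1,1]$. Thus $N\le5rm$. Let $w_{jh}=2$ if $j$ is a private node of $h$ or an element of its triple, and let $w_{jh}=3$ otherwise.

Given a perfect matching, each entity takes its private nodes, together with its three elements if it is matched and two dummies if it is not. By Lemma~\ref{lem:epochs}, $J^*=N$.

Now consider a policy that loses $z$ nodes, and remove these from the allocation. Let the \textit{base weight} be $3$ for dummies and $2$ for other nodes. The base weights sum to $mW$. Call a repaired node \textit{misplaced} if its weight exceeds its base weight. The total unused capacity plus the number of misplaced nodes equals the base weight of the lost nodes, which is at most $3z$.

Call an entity \textit{bad} if it has unused capacity, holds a misplaced node, or has a private node that is lost or misplaced. There are at most $2\cdot3z+z=7z$ bad entities. Every other entity holds its private nodes and fills the remaining capacity $6$ with dummies and its own elements. Hence it holds three elements or none, and those with three form a matching. An element missed by this matching is lost, misplaced, or in the triple of a bad entity. There are at most $z+3z+21z$ such elements.
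\end{proof}

When the entities are identical, no node can be made private. Instead, we use a numerical encoding in the style of \cite{woeginger} and the device from \cite{kkw} of splitting each number into two complementary intervals. The construction in \cite{kkw} has at most eight jobs per bin. Here all weights must be small, so each entity has to verify $r$ triples at once.

\begin{lemma}\label{lem:redB}
Fix $r$, and consider a matching instance as in Lemma~\ref{lem:petrank} in which $r$ divides $n$ and $4r-1$ divides $m-n$. It can be turned in polynomial time into an instance \eqref{eq:embed} with $N\le8\kappa n$ and weights independent of $h$, such that the following holds. A perfect matching yields $J^*=N$, and a policy with reward $N-z$ yields a matching that misses at most $4rz$ elements.
\end{lemma}
\begin{proof}
Number the elements $1,\ldots,3n$. Let $R=4r$, $\omega=R+1$, $S=3R\omega^{3n}$, $A=RS$ and $U=3R(R+1)A$. We form \textit{items} with the following values $\delta$:
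\begin{itemize}
\item $A+\omega^i$ for each element $i$;
\item $-3A-\omega^i-\omega^{i'}-\omega^{i''}$ for each triple $\{i,i',i''\}$;
\item $3(R-1)A$ for each of $(m-n)/(R-1)$ dummies.
\end{itemize}
In a sum of $R$ values, the displayed powers of $\omega$ contribute at most $S$ in absolute value.

Let $M=n/r+(m-n)/(R-1)$ and $W=RU$. There are $L=RM\le4m$ items. Index them so that $\delta_1\ge\cdots\ge\delta_L$, which puts the dummies first. Let $S_o=S$ if item $o$ is a dummy and $S_o=0$ otherwise. Item $o$ gives two nodes:
\begin{itemize}
\item an \textit{early} node with interval $[1,o]$ and weight $U+\delta_o-S_o$;
\item a \textit{late} node with interval $[o+1,L+1]$ and weight $U-\delta_o-S_o$.
\end{itemize}
Thus $N=2RM\le 8\kappa n$. Since $|\delta_o|+S_o<3RA$, all weights lie strictly between $W/(R+1)$ and $2U\le W/r$. In particular, at most $R$ of the nodes repaired by one entity are active in any epoch.

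Given a perfect matching, divide the items into $M$ groups of two kinds: $r$ matched triples with their $3r$ elements, or $R-1$ unmatched triples with one dummy. The total value $\xi$ of a group is $0$ for the first kind and lies in $[-S,0]$ for the second. Give both nodes of all items of a group to one entity. Its active weight in an epoch is $RU+\xi-2\pi-\sum S_o$, where $\pi$ is a partial sum of the values of the group in nonincreasing order. Such partial sums form a concave sequence, so $\pi\ge\min\{0,\xi\}=\xi$. The weight is therefore at most $RU-\xi-\sum S_o\le W$, and $J^*=N$.

Now consider a policy with reward $N-z$. By epochs $1$ and $L+1$, each entity repairs at most $R$ early and $R$ late nodes. Call it \textit{full} if it repairs $2R$ nodes. At most $z$ entities are not full, so the early nodes of all but at most $Rz$ items are repaired by full entities.

Take a full entity, and let $\mathcal{X}$ and $\mathcal{Y}$ be the sets of items whose early and late nodes it repairs. Suppose $\mathcal{X}$ contains an element. Then it contains no dummy, since otherwise its total value would satisfy $\delta(\mathcal{X})\ge4A-S>RS$ and epoch $1$ would be overloaded. Counting active nodes in epoch $i+1$ gives
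\[
|\mathcal{Y}\cap[1,i]|\le R-|\mathcal{X}\cap[i+1,L]|=|\mathcal{X}\cap[1,i]|,\quad\forall i.
\]
Hence $\delta(\mathcal{Y})\le\delta(\mathcal{X})$, and $\mathcal{Y}$ contains no dummy either. Epochs $1$ and $L+1$ now give $\delta(\mathcal{X})\le0\le\delta(\mathcal{Y})$, so $\delta(\mathcal{X})=0$.

Since $S<A$, it follows that $\sum_i\gamma_i\omega^i=0$, where $\gamma_i$ is the indicator that element $i$ is in $\mathcal{X}$ minus the number of triples in $\mathcal{X}$ that contain $i$. As $|\gamma_i|<\omega$, all $\gamma_i$ vanish. Thus the triples in $\mathcal{X}$ partition the elements in $\mathcal{X}$. Collecting these triples over all such entities gives the required matching.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:hard}
There is a constant $c_0>0$ with the following property. For every fixed positive integer $r$, it is NP-hard to distinguish $J^*=N$ from $J^*<(1-c_0/r)N$ for instances that satisfy Assumption~\ref{assum}. This holds with $\beta=\infty$, equal costs, and either one of the following restrictions:
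\begin{enumerate}
\item all nodes have the same initial health and deterioration rate, and the repair rates take two values;
\item the entities are identical, i.e., $\Delta_{inc}^{j,h}$ does not depend on $h$.
\end{enumerate}
Hence, unless $\mathrm{P}=\mathrm{NP}$, no efficient policy is $(1-c_0/r)$-optimal on either class.
\end{theorem}
\begin{proof}
Let $c_0=\epsilon/(42\kappa)$. Taking $r(4r-1)$ disjoint copies of a matching instance preserves the gap of Lemma~\ref{lem:petrank} and provides the divisibility needed in Lemma~\ref{lem:redB}. A perfect matching gives $J^*=N$ in both reductions. Otherwise, every matching misses at least $3\epsilon n$ elements. Then $N-J^*\ge3\epsilon N/(125\kappa r)$ in Lemma~\ref{lem:redA} and $N-J^*\ge3\epsilon N/(32\kappa r)$ in Lemma~\ref{lem:redB}. Both bounds exceed $c_0N/r$.
\end{proof}

\begin{remark}
All ratios $\Delta_{inc}^{j,h}/\Delta_{dec}^j$ in these instances lie in $(r-1,4r+2]$. For $r\ge2$ and large $N$, the instances therefore belong to the range left open in \cite{multi}. Theorem~\ref{thm:hard} makes no claim about the homogeneous slow-repair case for which \cite{multi} proves the factor $1/2$.
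\end{remark}

\section{Policies for $\Delta_{inc}^{j,h}>(r-1)\Delta_{dec}^j$}
In this section we show that the loss in Theorem~\ref{thm:hard} is nearly attained. We assume $2\le r\le N$, since a larger $r$ can be replaced by $N$. Let
\[
\lambda=\lceil\log_2r\rceil,\quad\Gamma=512\lambda(\lambda+4),\quad\sigma(t)=\max\{1,t/r\}.
\]

We will round a linear program over plans. An entity that receives at most $r$ nodes is handled exactly by Lemma~\ref{lem:small}. An entity that receives more can afford to give up $O(\Gamma)$ of them. The main difficulty is that finishing one node may use a large part of the elapsed time, however large $r$ is. We resolve this by postponing a few such completions.

\subsection{A linear program}
Let $D$ be the least common denominator of the initial health values and the rates, and let $K=(D+1)^N$. Define $t_0=0$ and $t_{i+1}=\lfloor(1+1/r)(t_i+1)\rfloor$, and let $\mathcal{G}$ consist of the positive terms up to $8NK$. Every integer $t\in[1,4NK]$ has a point $t^+\in\mathcal{G}$ with $t\le t^+\le(1+1/r)t$. The size of $\mathcal{G}$ is $O(r\log(NK))$, which is polynomial in the input length.

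Let $\mathcal{E}$ be the set of plans with $k_e\in\mathcal{G}$ and $k_e\le2K$. Write $\mathcal{E}^j$ for the plans of node $j$ and $\mathcal{E}_h$ for those of entity $h$. The \textit{size} of $x\in\mathbb{R}_{\ge0}^{\mathcal{E}}$ is $\sum_ex_e$, and its \textit{cost} is $\sum_hc_h\sum_{e\in\mathcal{E}_h}x_e$. Let $X$ be the largest size of a vector with cost at most $\beta$ such that
\begin{align}
\textstyle\sum_{e\in\mathcal{E}^j}x_e&\le1,&&\forall j,\label{eq:L1}\\
\textstyle\sum_{e\in\mathcal{E}_h:\,a_e\le t}x_e&\le t,&&\forall h,\ t=1,\ldots,r,\label{eq:L2}\\
\textstyle\sum_{e\in\mathcal{E}_h}f_e(t)x_e&\le(1+1/r)t,&&\forall h,\ t\in\mathcal{G}.\label{eq:L3}
\end{align}

\begin{lemma}\label{lem:lp}
We have $X\ge J^*$.
\end{lemma}
\begin{proof}
The vector of health values takes at most $K$ values, and the time-steps between two equal vectors can be cut out. Hence some optimal policy completes its repairs by time-step $K$. The proof of Lemma~\ref{lem:demand} gives $J^*$ plans with $k_e\le K$ that satisfy \eqref{eq:demand} for each entity. They satisfy \eqref{eq:L2} because $f_e(t)\ge1$ for $t\ge a_e$.

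Replace each $k_e$ by $k_e^+$. This raises $C_e$ by at least $k_e^+-k_e$, so the result is a plan. Its demand is unchanged before the old $C_e$ and is at most $(1+1/r)k_e$ afterwards. The indicator vector of the new plans is therefore feasible.
\end{proof}

Fix an optimal solution $x^*$. We call an entity $h$ and its plans \textbf{light} if $\sum_{e\in\mathcal{E}_h}x_e^*\le r$, and \textbf{heavy} otherwise. There are at most $X/r$ heavy entities.

Consider a network with a root, a vertex for each node, and vertices $(h,1),\ldots,(h,r)$ for each light entity $h$. It has the following arcs.
\begin{itemize}
\item An arc of capacity $1$ goes from the root to each node.
\item Each plan $(j,h,k)\in\mathcal{E}$ is an arc of capacity $1$ leaving $j$. It ends at the root if $h$ is heavy and at $(h,\min\{\lceil a_j\rceil,r\})$ if $h$ is light.
\item An arc of capacity $t$ goes from $(h,t)$ to $(h,t+1)$, or to the root if $t=r$.
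\end{itemize}
A circulation is determined by its values on the plans. Let $Q\subseteq\mathbb{R}^{\mathcal{E}}_{\ge0}$ be the resulting polytope of feasible circulations. Thus $x\in Q$ if and only if \eqref{eq:L1} holds and each light entity satisfies \eqref{eq:L2} and $\sum_{e\in\mathcal{E}_h}x_e\le r$.

\subsection{Rounding the heavy plans}
A \textit{chain} is a finite sequence of nonnegative vectors, supported on the heavy plans, that is nondecreasing in every coordinate. The next result carries the iterated grouping of \cite{kk} (see also \cite{epr}) over to $Q$.

\begin{lemma}\label{lem:round}
Let $x\in Q$ have size at most $X$. Suppose we are given chains whose last vectors sum to at most $1$ in every coordinate. Then we can compute in polynomial time a vector $y\in Q$ with the same size and cost as $x$, such that at most $X/r+12$ heavy coordinates of $y$ are fractional and $|w\cdot(y-x)|\le16\lambda$ for every vector $w$ of every chain.
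\end{lemma}
\begin{proof}
Order the chains, and add to each vector the last vectors of all preceding chains. Put the zero vector in front and the indicator of the heavy plans at the end. This gives one chain $w_0\le\cdots\le w_L$, and every original vector is a difference of two of its members. It suffices to change each $w_s\cdot x$ by at most $8\lambda$.

We perform $\lambda$ rounds. In a round, let $\mathcal{F}$ be the set of fractional heavy coordinates of the current $x$. Let $\mu=\sum_{e\in\mathcal{F}}x_e$ and $\varphi_s(x)=\sum_{e\in\mathcal{F}}w_s(e)x_e$. Group the indices $s$ by the value of $\lfloor\varphi_s(x)/8\rfloor$, which gives at most $\mu/8+1$ groups. Consider the points of $Q$ that agree with $x$ on the heavy plans outside $\mathcal{F}$. We require them to preserve the size, the cost, and $\varphi_s$ for the first and last index of each group. As $\varphi_0$ is identically zero, these are at most $\mu/4+3$ equations. Replace $x$ by a vertex $x'$ of the resulting polytope. Since $\varphi_s(x')$ is nondecreasing in $s$, each $w_s\cdot x$ changes by at most $8$.

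Suppose $x'$ has $F$ fractional heavy coordinates. Let $A$ arcs carry fractional flow, and let them meet $V$ vertices other than the root. By flow conservation, each of these vertices meets at least two such arcs. The root meets at least $F$ of them, so $2A\ge2V+F$. Hence the signed circulations on these arcs form a space of dimension at least $A-V\ge F/2$. If $F/2>\mu/4+3$, some nonzero member of this space preserves all our equations. Since the capacities are integers, a small multiple of it can be both added to and subtracted from $x'$, which is impossible at a vertex. Therefore
\[
F-12\le(\mu-12)/2.
\]
The next value of $\mu$ is at most $F$, and the first is at most $X$. After $\lambda$ rounds we have $F\le X/r+12$.

Each round solves a linear program and multiplies the common denominator of $x$ by an integer of polynomial length, so the total time is polynomial.
\end{proof}

We now express the demands through chains. A plan $e=(j,h,k)$ has \textit{class} $i$ if $2^i\le k<2^{i+1}$, and $\mathcal{E}_{h,i}$ denotes the plans of class $i$ in $\mathcal{E}_h$. Write $a=a_j$ and $p=p_{jh}$. Following \cite{as}, we straighten the staircase $g_e$ after its first steps: let $\hat g_e(t)=g_e(t)$ for $t<a+rp$, and $\hat g_e(t)=(t-a)/p+1$ otherwise. Then $g_e\le\hat g_e\le(1+1/r)g_e$. For a plan of class $i$, define
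\[
s_e(t)=\begin{cases}\hat g_e(t)&\text{if }t<C_e,\\0&\text{if }C_e\le t<2^ir,\\k&\text{if }t\ge\max\{C_e,2^ir\}.\end{cases}
\]
It follows that
\begin{equation}\label{eq:split}
f_e(t)\le s_e(t)+k\,\mathbf{1}[C_e\le t<2^ir]\le(1+1/r)f_e(t).
\end{equation}

\begin{lemma}\label{lem:var}
Under Assumption~\ref{assum}, we can write $s_e/\sigma=P_e^+-P_e^-$ on $\mathcal{G}$, where $P_e^+$ and $P_e^-$ are nondecreasing with values in $[0,\lambda+5]$.
\end{lemma}
\begin{proof}
Let $P_e^+$ and $P_e^-$ be the cumulative increase and decrease of $s_e/\sigma$ along $\{0\}\cup\mathcal{G}$. Since $s_e(0)=0$ and $s_e\ge0$, we have $P_e^-\le P_e^+$. It remains to bound the total increase over real $t\ge0$.

Up to time $a+rp$, the function $\hat g_e/\sigma$ increases only by jumps at $a+\ell p$ for $\ell=0,\ldots,r$. As $p>r$, these have height at most $1/\max\{1,\ell\}$, and their sum is at most $2+\ln r\le\lambda+2$. Afterwards the function equals $r/p+r(1-a/p)/t$. This is monotone and nonnegative with limit $r/p<1$, so it increases by less than $1$. Cutting it off at $C_e$ adds no increase. The last case in the definition of $s_e$ adds one jump of height at most $k/2^i<2$.
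\end{proof}

For each heavy entity $h$, we use the following chains, indexed by $t\in\mathcal{G}$:
\begin{equation}\label{eq:chains}
\left(\frac{P_e^{\pm}(t)}{4(\lambda+5)}\right)_{e\in\mathcal{E}_h},\qquad\left(\frac{k_e\mathbf{1}[C_e\le t]}{2^{i+2}}\right)_{e\in\mathcal{E}_{h,i}}.
\end{equation}
There is one chain for each sign and one for each class $i$, and all other coordinates are zero. The last vectors sum to at most $\frac14+\frac14+\frac12$ in each coordinate, so Lemma~\ref{lem:round} applies.

\subsection{Allocating nodes within the budget}
Algorithm~\ref{alg} combines these steps.

\begin{algorithm}
\caption{Allocation of nodes by rounding}\label{alg}
Suppose Assumption~\ref{assum} holds with $2\le r\le N$. Let $\theta=\max\{0,1-\Gamma/r\}/(1+1/r)^3$.
\begin{enumerate}
\item Compute $x^*$. Obtain $x$ by multiplying its heavy coordinates by $\theta$.
\item Compute $y$ by Lemma~\ref{lem:round} with the chains \eqref{eq:chains}. For each heavy $h$, let $\mathcal{Z}_h=\{e\in\mathcal{E}_h:y_e=1\}$.
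\item Let $Y$ be the sum of the light coordinates of $y$. Delete from the network all heavy plans and all nodes that have a plan in some $\mathcal{Z}_h$. Split the root into a source and a sink, and find an integral flow of value $\lfloor Y\rfloor$ with least cost. Allocate nodes to the light entities according to this flow.
\item In each class of each $\mathcal{Z}_h$, \textit{postpone} the $64\lambda$ plans with the smallest $C_e$ by replacing $k_e$ with $2k_e$.
\item For each heavy entity, discard the $\Gamma$ plans whose demands become positive earliest, and allocate to it the nodes of its remaining plans.
\end{enumerate}
If fewer plans are available in Step 4 or 5, take all of them.
\end{algorithm}

\begin{lemma}\label{lem:feasible}
The plans of each heavy entity that remain after Step 5 satisfy \eqref{eq:demand}.
\end{lemma}
\begin{proof}
If $\theta=0$, the heavy coordinates stay zero during the rounding and there is nothing to prove. Otherwise, fix a heavy entity $h$ and $t\in\mathcal{G}$, and write $\sigma=\sigma(t)$. Lemma~\ref{lem:round} gives
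\begin{align}
\sum_{e\in\mathcal{Z}_h}s_e(t)&\le\sum_{e\in\mathcal{E}_h}s_e(t)x_e+128\lambda(\lambda+5)\sigma,\label{eq:smooth}\\
\sum_{\substack{e\in\mathcal{Z}_h\cap\mathcal{E}_{h,i}\\C_e\le t}}k_e&\le\sum_{\substack{e\in\mathcal{E}_{h,i}\\C_e\le t}}k_ex_e+64\lambda2^i,\quad\forall i.\label{eq:jumps}
\end{align}

First consider the plans that are not postponed. When the left side of \eqref{eq:jumps} is restricted to them, the term $64\lambda2^i$ can be omitted. Indeed, if one of them has $C_e\le t$, then so do $64\lambda$ postponed plans of its class, each with $k_e\ge2^i$.

Next, let $e$ be a postponed plan of class $i$, and let $e'$ be its replacement. Since $p_{jh}>r$, we have $C_{e'}\ge C_e+rk_e\ge 2k_e$, so $e'$ is a plan. If $t<C_e$, then $f_{e'}(t)=g_e(t)\le s_e(t)$. If $t\ge C_e$, then $t\ge2^i$ and
\[
f_{e'}(t)\le\min\{2^{i+2},2\sigma\}.
\]
The second bound holds because $g_e(t)\le t/r+1$, and because $2k_e\le2t/r$ once $t\ge C_{e'}$. Summed over the classes with $2^i\le\sigma/2$, this minimum is at most $4\sigma$. Since $t\le r\sigma$, there are at most $\lambda+1$ classes with $\sigma/2<2^i\le t$. Hence the demands of the replacements exceed the terms $s_e(t)$ by at most $64\lambda(2\lambda+6)\sigma$ in total.

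Let $\Phi(t)$ be the total demand of $h$ after Step 4. We add the bounds above and apply both sides of \eqref{eq:split}, and then \eqref{eq:L3}:
\begin{align*}
\Phi(t)&\le(1+1/r)\textstyle\sum_{e\in\mathcal{E}_h}f_e(t)x_e+256\lambda(\lambda+4)\sigma\\
&\le\theta(1+1/r)^2t+\Gamma\sigma/2.
\end{align*}
For an arbitrary integer $t\in[1,4NK]$, it follows that
\[
\Phi(t)\le\Phi(t^+)\le(1-\Gamma/r)t+\Gamma\sigma(t)\le t+\Gamma.
\]
For larger $t$ we have $\Phi(t)\le4NK<t$, and $\Phi(0)=0$. Finally, whenever a plan that survives Step 5 has positive demand, so do all $\Gamma$ discarded plans. Thus the remaining demand is either zero or at most $\Phi(t)-\Gamma\le t$.
\end{proof}

We now come to the main result of this section.

\begin{theorem}\label{thm:alg}
Suppose Assumption~\ref{assum} holds with $2\le r\le N$, and let the costs and the budget be arbitrary. Then Algorithm~\ref{alg}, with the sequences of Lemma~\ref{lem:small} for light entities and of Lemma~\ref{lem:demand} for heavy entities, is an efficient policy with reward at least
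\[
\Big(1-\frac{2\Gamma+17}{r}\Big)J^*=\Big(1-O\Big(\frac{\log^2r}{r}\Big)\Big)J^*.
\]
If $r=N$, the policy is optimal.
\end{theorem}
\begin{proof}
By \eqref{eq:L1}, the light coordinates of $y$ avoid the nodes deleted in Step 3. Scaling them down gives a flow of value $\lfloor Y\rfloor$. Since the capacities are integers, there is an integral flow of that value with no greater cost. Thus the allocated sets are disjoint and cost at most as much as $y$, which respects the budget. All allocated nodes are repaired by Lemmas~\ref{lem:demand}, \ref{lem:small} and \ref{lem:feasible}, and every step takes polynomial time.

If no entity is heavy, the reward is $\lfloor X\rfloor\ge J^*$ by Lemma~\ref{lem:lp}. This is always the case when $r=N$. Otherwise $X>r$. The size of $y$ is at least $\theta X\ge(1-(\Gamma+3)/r)X$. We lose at most $X/r+12$ on the fractional heavy plans, less than $1$ in Step 3, and at most $\Gamma X/r$ in Step 5. Since $13<13X/r$, the reward is at least $(1-(2\Gamma+17)/r)X$. The result follows from Lemma~\ref{lem:lp} when this factor is positive, and it is trivial otherwise.
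\end{proof}

\begin{remark}
The approximation guarantee is asymptotic in $r$. We have not optimized the constants, and the displayed factor is useful only when $r$ is of order $10^6$ or more. The statement for $r=N$ has no such limitation. It shows that the additional condition $\Delta_{inc}^{j,h}>\sum_{k\ne j}\Delta_{dec}^k$ of \cite{multi} is not needed for an efficient optimal policy to exist.
\end{remark}

\section{A Lower Bound for $\Delta_{inc}^{j,h}>(N-1-2^{-N})\Delta_{dec}^j$}
When all nodes have the same deterioration rate, both conditions of \cite{multi} become $\Delta_{inc}^{j,h}>(N-1)\Delta_{dec}$. We now show that this threshold is sharp. The idea is that each node needs a visit about every $N$ time-steps, and slightly different periods make the deadlines drift until they may collide.

As in the hardness proofs for periodic tasks in \cite{brh,ey}, we start from simultaneous congruences. Here all visits have unit length, and all periods must be close to the number of nodes. We will use the following result from \cite{brh}.

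\begin{lemma}\label{lem:scp}
Given integers $0\le\xi_i<q_i$ for $i=1,\ldots,n$, and $d\in\{1,\ldots,n\}$, it is NP-complete to decide whether some integer $x$ violates fewer than $d$ of the congruences $x\equiv\xi_i\pmod{q_i}$. This holds even when the numbers are written in unary.
\end{lemma}

\begin{theorem}\label{thm:sharp}
It is coNP-hard to decide whether $J^*=N$, even when $M=1$, $\beta=\infty$, all nodes have the same deterioration rate $\Delta_{dec}$, and $\Delta_{inc}^{j,1}>(N-1-2^{-N})\Delta_{dec}$ for all $j$.
\end{theorem}
\begin{proof}
Given an instance of Lemma~\ref{lem:scp}, let $q=\max\{2,q_1,\ldots,q_n\}$, $N=4nq$, $Z=N^22^N$ and $T=Z\prod_iq_i$. For a time-step $t$, write $u=t+d$ and $y_i=(u/Z-\xi_i)/q_i$. Note that $|y_i|\le1-1/q$ when $u\le N$.

We assign an affine function $\phi_j(t)$ to each node. Congruence $i$ gets a \textit{pair} of nodes, with functions $u/N+y_i$ and $u/N-y_i$. The other $N-2n$ nodes are \textit{fillers}, with function $u/N+(1-u/T)/(2N)$. All slopes are within $1/Z$ of $1/N$, their sum is less than $1$, and $|\phi_j(0)|<1$.

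Omitting the index $h$, define $a_j$ and $p_j$ by $\phi_j(t)=(t-a_j)/p_j+1$. Then
\[
N-2^{-N}<p_j\le2N,\qquad0<a_j<4N,
\]
and $g_j=\max\{0,\lfloor\phi_j\rfloor\}$. Let $b_j=3NT-a_j$, so that $\Delta_{dec}=1/(3NT)$ and $b_j/p_j\ge T$. The instance has polynomial length and the stated rates.

Suppose some $x$ violates fewer than $d$ congruences. We can take $1\le x\le\prod_iq_i$. Let $u=xZ\le T$ and $\ell=u/N$, which is an integer. Each filler has $g_j(t)\ge\ell$. Each pair contributes at least $2\ell-1$ to $\sum_jg_j(t)$, and at least $2\ell$ if its congruence holds. Thus $\sum_jg_j(t)\ge u-(d-1)>t$. Since also $T>t$, \eqref{eq:lower} shows that any plans for all the nodes violate \eqref{eq:demand}. Hence $J^*<N$.

Now suppose every integer violates at least $d$ congruences. We claim that $\sum_jg_j(t)\le t$ for all $t\in\mathbb{N}$. Write $u=\ell N+s$ with $0\le s<N$. Each filler has $g_j(t)\le\ell$.

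If $\ell=0$, a paired node has $g_j(t)\le1$, with equality only if $u\ge N/q=4n$. In that case $t\ge3n$, so the claim holds.

If $\ell\ge1$, all $\phi_j(t)$ are positive, and pair $i$ contributes $2\ell+\pi_i$, where
\[
\pi_i=\lfloor s/N+y_i\rfloor+\lfloor s/N-y_i\rfloor\le\lfloor2s/N\rfloor.
\]
It suffices to show that $\sum_i\pi_i\le s-d$. There are three cases.
\begin{itemize}
\item If $s\ge N/2$, the sum is at most $n\le s-d$.
\item If $d\le s<N/2$, the sum is at most $0$.
\item If $s<d$, then $\pi_i\le0$, with equality only if $y_i$ is within $s/N$ of an integer. In that case $u/Z$ is within $qs/N<1/4$ of a solution of congruence $i$, so the integer nearest to $u/Z$ satisfies it. This integer violates at least $d$ congruences, so the sum is at most $-d$.
\end{itemize}
This proves the claim.

Since $\sum_j1/p_j<1$, there is a positive integer $\tau$ for which the numbers $k_j=\lceil(\tau+b_j)/p_j\rceil$ sum to at most $\tau$. They define plans with $C_{e_j}\ge\tau\ge k_j$. Condition \eqref{eq:demand} holds for $t<\tau$ by the claim, and for $t\ge\tau$ by the choice of $\tau$. Hence $J^*=N$.
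\end{proof}

\section{Summary}
We showed that when repair is more than $r-1$ times as fast as deterioration, the smallest worst-case relative loss of an efficient policy lies between $c_0/r$ and $O(\log^2r/r)$ for large $r$, unless $\mathrm{P}=\mathrm{NP}$. We also showed that the threshold $N-1$ for efficient optimal policies cannot be lowered by $2^{-N}$ under the same condition. It remains open whether a logarithmic factor in the loss is necessary, what the best guarantee is for small $r$, and whether the lower bound persists when the entities are identical and the nodes also share one deterioration rate.

\end{document}
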